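# The most significant regression is a penalized least squares fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal $p$-value criterion selects the regression submodel whose overall $F$-test is most significant. We ask whether it can choose a model which no penalty proportional to the number of regressors would choose. We prove that it cannot when the winning $p$-value is at most $\alpha_*=0.21515\ldots$. For any design and response, the selected model then exactly minimizes the residual sum of squares plus an explicit data-dependent multiple of the model size. We identify the sharp level for every sample size and show that $\alpha_*$ is the best universal one. The result rests on a concavity theorem for beta and chi-square critical values as functions of the degrees of freedom.

## 1 Introduction

Consider the choice of regressors in the linear model
$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\tag{1}$$
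where $\mathbf Y\in\mathbf R^n$, $\mathbf X$ is an $n\times M$ matrix and $\boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I)$. A submodel $j$ has $p_j$ regressors and residual sum of squares $RSS(j)$. Many selection rules, such as the $C_p$ of Mallows (1973), minimize
$$RSS(j)+\lambda p_j\tag{2}$$
for some $\lambda>0$. The models obtained as $\lambda$ varies form the *$\ell_0$ path*. They lie on the lower convex hull of the points $(p_j,RSS(j))$. By concavity of the logarithm, the models chosen by AIC and BIC are among them.

Pokarowski, Mielniczuk and Teisseyre (2012) study a rule built on another principle. Their minimal $p$-value criterion (mPVC) tests the empty model against every candidate and keeps the candidate with the smallest $p$-value. They present it as an alternative to subtracting a penalty, and prove its consistency for slowly growing $M$. Mielniczuk and Wojtyś (2014) prove consistency in exponential families. The first paper also notes that the selected model has the smallest $RSS$ among models of its size. This does not place it on the $\ell_0$ path, which may skip sizes. We therefore ask: *can the most significant regression lie off the $\ell_0$ path?*

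Our main contribution is an exact finite-sample answer. There is a level $\alpha_n>\alpha_*=0.21515\ldots$, with $\alpha_n\to\alpha_*$, such that a winner with $p$-value at most $\alpha_n$ is always on the path. At every larger level there is a counterexample. With the convention of Pokarowski et al. (2012) for the empty model, mPVC stays on the path for all data exactly when $n\ge20$. The penalty it implicitly uses is, up to one degree of freedom,
$$\lambda\approx\hat\sigma^2\,\frac{F\log F}{F-1},$$
where $F$ and $\hat\sigma^2$ are the $F$-statistic and variance estimate of the winner. Penalties of order $\log F$ also arise from coding arguments (Hansen and Yu, 2001) and empirical Bayes arguments (George and Foster, 2000).

The question reduces to whether critical values of $R^2$ are concave in the number of regressors. Several related properties of quantiles are known. Berg and Pedersen (2008) proved that the gamma median is *convex* in the shape parameter, so some restriction on the level is needed. Askitis (2021) proved log-concavity of beta quantiles in the first parameter when the second is fixed. Pinelis (2020) studied monotonicity of gamma tail probabilities along lines of slope one, and Pedersen (2023) studied the asymptotics of gamma quantiles.

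The constant $\alpha_*$ comes from Székely and Bakirov (2003). Their theorem on Gaussian quadratic forms implies that the upper $\alpha$-quantiles $c_k$ of $\chi^2_k$ satisfy $c_k\le kc_1$ for $\alpha\le\alpha_*$. We show that the whole sequence $(c_k)$ is concave on precisely this range of levels, as the limit of a sharp statement for beta distributions. To our knowledge both concavity statements are new.

Section 2 fixes notation and Section 3 states the results. They are proved in Section 4 and illustrated in Section 5. The auxiliary lemmas are proved in the Appendix.

## 2 The minimal $p$-value criterion and its critical values

Let $n\ge3$ and let $\mathcal M$ be any family of subsets of $\{1,\dots,M\}$ containing the empty model $0$ and at least one other model. We assume only that $p_j<n$ and $RSS(j)>0$ for $j\in\mathcal M$. In particular, $M$ may exceed $n$. Model (1) motivates the $p$-values, but our results are deterministic and do not require it to hold.

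Let $Z_{a,b}$ have the beta distribution with parameters $a,b$. Put $R_j=1-RSS(j)/RSS(0)$. For $j\neq0$ the $p$-value of the overall $F$-test is
$$\pi(j)=P\big(Z_{p_j/2,\,(n-p_j)/2}>R_j\big).$$
Any minimizer $\hat\jmath$ of $\pi$ over $\mathcal M\setminus\{0\}$ is called a *most significant model*. The criterion mPVC minimizes $\pi$ over all of $\mathcal M$, with $\pi(0)=n^{-1/2}$. Pokarowski et al. (2012) also allow weights $e^{p_ja_n}$. Throughout we treat the unweighted criterion, $a_n=0$.

For $\alpha\in(0,1)$ define the critical values $q_k=q_k(\alpha)$ by
$$P\big(Z_{k/2,\,(n-k)/2}>q_k\big)=\alpha\quad(1\le k\le n-1),\qquad q_0=0,\quad q_n=1,$$
and put $d_k=q_k-q_{k-1}$. Similarly, let $P(\chi^2_k>c_k)=\alpha$ and $c_0=0$. For fixed $k$ and $\alpha$ we have $nq_k\to c_k$ as $n\to\infty$.

We define $\alpha_n$ and $\alpha_*$ by
$$q_2(\alpha_n)=2q_1(\alpha_n),\qquad c_2(\alpha_*)=2c_1(\alpha_*).$$
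Lemma 3 shows that each equation has exactly one root. Thus $\alpha_*=e^{-t_*}$, where $t_*=1.5364\ldots$ is the positive solution of $P(\chi_1^2>t)=e^{-t}$. The first finite-sample values are $\alpha_3=1/3$, $\alpha_4\approx0.288$ and $\alpha_5\approx0.268$.

The penalty will be expressed through $h(z)=z\log z/(z-1)$, with $h(1)=1$, and
$$U(a,x;b,y)=\int_0^x\!\!\int_0^y\frac{(1-r/x)^{a-1}(1-s/y)^{b-1}}{r+s}\,ds\,dr,\qquad a,b,x,y>0.\tag{3}$$

## 3 Results

### 3.1 Linear regression

**Theorem 1.** *Let $n\ge3$. The sequence $q_0(\alpha),\dots,q_n(\alpha)$ is concave if and only if $\alpha\le\alpha_n$. In that case*
$$d_1\ge d_2>d_3>\dots>d_n>0.$$
*Moreover, $\alpha_n>\alpha_*$ for every $n$, and $\alpha_n\to\alpha_*$.*

So the first of the $n-1$ concavity inequalities implies all the others. The next theorem answers the question posed in the Introduction.

**Theorem 2.** *Let $n\ge 3$.*

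*(i) If a most significant model satisfies $\pi(\hat\jmath)\le\alpha_n$, then it minimizes (2) over $\mathcal M$ for some $\lambda>0$. If also $2\le k\le n-2$, where $k=p_{\hat\jmath}$, one may take*
$$\lambda=\frac{RSS(0)}2\;U\Big(\frac k2,R_{\hat\jmath};\frac{n-k}2,1-R_{\hat\jmath}\Big).\tag{4}$$
*For this $\lambda$, every minimizer of (2) has the same size and the same $RSS$ as $\hat\jmath$, and*
$$\hat\sigma^2<\hat\sigma^2h(F)\le\lambda\le\tilde\sigma^2h(\tilde F).\tag{5}$$
*Here*
$$\hat\sigma^2=\frac{RSS(\hat\jmath)}{n-k},\qquad F=\frac{RSS(0)-RSS(\hat\jmath)}{k\,\hat\sigma^2},$$
*and $\tilde\sigma^2,\tilde F$ are defined in the same way with $k-1$ and $n-k-1$ in place of $k$ and $n-k$.*

*(ii) For every $\alpha\in(\alpha_n,1)$ there are data with two regressors, all subsets being candidates, for which $\hat\jmath$ is unique, has $\pi(\hat\jmath)=\alpha$, and minimizes (2) for no $\lambda$.*

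*(iii) For $n\ge4$ and every sufficiently small $\alpha$ there are data with three orthonormal regressors, all subsets being candidates, for which $\hat\jmath$ is unique, has $\pi(\hat\jmath)=\alpha$, and minimizes $n\log RSS(j)+Cp_j$ for no $C$.*

Part (iii) shows that the form of (2) matters. The exact $F$-test leads to a criterion of Mallows' type, which cannot in general be rewritten as one of AIC or BIC type. If all models contain an intercept, the theorem applies to the centred data with $n-1$ in place of $n$.

**Corollary 1.** *The model chosen by mPVC lies on the $\ell_0$ path for all $(\mathbf X,\mathbf Y,\mathcal M)$ allowed in Section 2 if and only if $n\ge20$.*

**Remark 1.** If $k\ge2$ is fixed and $R_{\hat\jmath}$ stays in a compact subset of $(0,1)$, then (5) gives $\lambda/\hat\sigma^2=\log n+O(1)$, as for BIC. If $k$ and $n-k$ are large and $F$ is close to $1$, then $\lambda/\hat\sigma^2$ is close to $1$, half of Mallows' value. Also, whenever (4) applies and $i\in\hat\jmath$ satisfies $\hat\jmath\setminus\{i\}\in\mathcal M$, the squared $t$-statistic of regressor $i$ obeys
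$$\frac{RSS(\hat\jmath\setminus\{i\})-RSS(\hat\jmath)}{\hat\sigma^2}>h(F).$$

### 3.2 General likelihood ratio statistics

Suppose now that each model $j\ne0$ in a finite family has a statistic $D_j\ge0$, referred to the $\chi^2$ distribution with $p_j\ge1$ degrees of freedom. Put $D_0=p_0=0$. The main example is twice the log-likelihood ratio against a common null model, as in generalized linear models or exponential families.

**Corollary 2.** *The sequence $(c_k(\alpha))_{k\ge0}$ is concave if and only if $\alpha\le\alpha_*$. If $\hat\jmath$ minimizes $P(\chi^2_{p_j}>D_j)$ over $j\neq 0$ and the minimum is at most $\alpha_*$, then $\hat\jmath$ maximizes*
$$D_j-Cp_j$$
*over the whole family for some $C>0$. With $k=p_{\hat\jmath}$, one may take $C=D_{\hat\jmath}$ if $k=1$. If $k\ge2$, one may choose $C$ so that*
$$h\big(D_{\hat\jmath}/k\big)\le C\le h\big(D_{\hat\jmath}/(k-1)\big).$$
*The level $\alpha_*$ cannot be increased.*

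## 4 Proofs

We use four lemmas. Put $N=n/2$ and $m=N-1$. For $0<a<N$ let $Q(a,x)=P(Z_{a,N-a}>x)$, and let $f_a$ be the density of $Z_{a,N-a}$. For fixed $\alpha$ define the smooth function $x(a)$ by $Q(a,x(a))=\alpha$, and write $u(a)=x'(a)$. Thus $q_k=x(k/2)$ for $1\le k\le n-1$.

The first lemma identifies the slope of this curve.

**Lemma 1.** *For $0<a<N$ and $0<x<1$,*
$$\partial_aQ(a,x)=f_a(x)\,U(a,x;N-a,1-x).$$
*Consequently $u(a)=U(a,x(a);N-a,1-x(a))$.*

The second gives coordinates in which the slope is monotone in every argument.

**Lemma 2.** *For $a,A,B>0$ and $b>1/2$ let*
$$\Phi(a,A;b,B)=U\big(a,Aa;\,b,B(b-\tfrac12)\big).$$
*Then $\Phi$ is continuously differentiable, and its partial derivatives satisfy*
$$\Phi_A>0,\qquad\Phi_B>0,\qquad\Phi_a\le0,\qquad\Phi_b\ge0.$$
*Moreover, with $H(A,B)=Bh(A/B)$, we have for $a,b>1/2$*
$$H\Big(\frac xa,\frac yb\Big)\le U(a,x;b,y)\le H\Big(\frac x{a-1/2},\frac y{b-1/2}\Big).\tag{6}$$

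The last two lemmas control the two ends of the curve.

**Lemma 3.** *(i) The roots $\alpha_n$ and $\alpha_*$ exist and are unique. The sign of $2q_1-q_2$ is that of $\alpha_n-\alpha$, and the sign of $2c_1-c_2$ is that of $\alpha_*-\alpha$.*

*(ii) $\alpha_n>\alpha_*$ and $\alpha_n\to\alpha_*$.*

*(iii) $\alpha_3=1/3$, $\alpha_4<0.3$, $\alpha_n<0.27$ for $5\le n\le7$, and $\alpha_n<0.25$ for $n\ge8$.*

*(iv) $\alpha_n>n^{-1/2}$ for $n\ge20$, and $\alpha_n<n^{-1/2}$ for $3\le n\le19$.*

**Lemma 4.** *If $n\ge4$ and $\alpha\le\alpha_n$, then $u(m)>2(1-x(m))$.*

### 4.1 Proof of Theorem 1

By Lemma 3(i), $d_1\ge d_2$ is equivalent to $\alpha\le\alpha_n$. This proves necessity. The last sentence of the theorem is Lemma 3(ii). From now on let $\alpha\le\alpha_n$.

The symmetry $q_{n-k}(\alpha)=1-q_k(1-\alpha)$ gives $d_n>0$ and
$$d_{n-1}-d_n=q_2(1-\alpha)-2q_1(1-\alpha)>0,$$
because $1-\alpha\ge2/3>\alpha_n$. This settles $n=3$. For $n\ge4$ it remains to prove
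$$d_k>\tfrac12u(k/2)>d_{k+1},\qquad2\le k\le n-2.\tag{7}$$
Now $m\ge1$ and $\alpha<1/3$. On $I=[1/2,m]$ define
$$A(a)=\frac{x(a)}a,\qquad B(a)=\frac{1-x(a)}{N-a-1/2}.$$
These are the slopes of the chords joining $(a,x(a))$ to $(0,0)$ and to $(N-\frac12,1)$. By Lemma 1,
$$u=\Phi(a,A;N-a,B),\qquad A'=\frac{u-A}a,\qquad B'=\frac{B-u}{N-a-1/2}.\tag{8}$$
By Lemma 2,
$$u'=\Phi_a-\Phi_b+\Phi_AA'+\Phi_BB'\le\Phi_AA'+\Phi_BB'.$$
Hence at every point of $I$,
$$B\le u\le A\ \text{ and }\ B<A\quad\Longrightarrow\quad u'<0.\tag{9}$$

**Step 1: $B<A$ on $I$.** Let $\kappa=1/(N-\frac12)$ and $g(a)=Q(a,\kappa a)$. It suffices to show that $g>\alpha$ on $I$. Indeed, then $x(a)>\kappa a$, and so $A>\kappa>B$.

Since $1-\kappa a=\kappa(N-a-\frac12)$, Lemma 1 gives
$$g'(a)=f_a(\kappa a)\,\big[\Phi(a,\kappa;N-a,\kappa)-\kappa\big].$$
The bracket is nonincreasing in $a$ by Lemma 2. Therefore $g$ attains its minimum over $I$ at an endpoint.

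At the right endpoint, Bernoulli's inequality gives
$$g(m)=1-\Big(1+\frac1{2m}\Big)^{-m}\ge\frac13>\alpha.$$
For the left endpoint, note first that
$$g(1)=\Big(\frac{2m-1}{2m+1}\Big)^m=\exp\Big(-2m\operatorname{artanh}\frac1{2m}\Big)\ge\frac13>\alpha,$$
since $\operatorname{artanh}(z)/z$ is increasing. Thus $q_2>\kappa$. It follows that $q_1\ge q_2/2>\kappa/2$, which means $g(1/2)>\alpha$.

**Step 2: $u>B$ on $I$.** At a zero of $u-B$ we have $B'=0$ by (8), and $u'<0$ by (9) and Step 1. So $u-B$ has negative derivative at each of its zeros. If it is nonpositive at some point, it is therefore negative at all later points. But $u(m)>B(m)$ by Lemma 4. This proves the claim, and shows that $B$ is strictly decreasing on $I$.

**Step 3: $u<A$ on $[1,m]$, and $A\ge A(1)$ on $[1/2,1]$.** In the same way, $u-A$ has negative derivative at each of its zeros. Hence $A'$ changes sign at most once on $I$, and only from positive to negative. We have
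$$A(1)=q_2\le2q_1=A(1/2).$$
By the mean value theorem, $A'(a_0)\le0$ for some $a_0\in(1/2,1)$. So $u<A$ on $(a_0,m]$. The sign pattern of $A'$ also shows that the minimum of $A$ on $[1/2,1]$ is attained at an endpoint, and it therefore equals $A(1)$.

**Step 4: proof of (7).** By Steps 2 and 3 and (9), $u$ is strictly decreasing on $[1,m]$. For $a\in[1/2,1)$ we have $A(a)\ge A(1)$ and $B(a)>B(1)$, so Lemma 2 gives
$$u(a)=\Phi\big(a,A(a);N-a,B(a)\big)>\Phi\big(1,A(1);N-1,B(1)\big)=u(1).$$
Since $d_k=\int_{(k-1)/2}^{k/2}u(a)\,da$, we obtain the left inequality in (7) for $2\le k\le n-2$ and the right one for $2\le k\le n-3$. For $k=n-2$, Lemma 4 gives
$$d_{n-1}<1-x(m)<u(m)/2.\qquad\blacksquare$$

### 4.2 Proof of Theorem 2

(i) Put $\alpha=\pi(\hat\jmath)\in(0,\alpha_n]$. Minimality of $\pi(\hat\jmath)$ gives
$$R_j\le q_{p_j}(\alpha)\quad\text{for all }j\in\mathcal M,$$
with equality for $j=\hat\jmath$. This includes $j=0$, for which both sides vanish. By Theorem 1, each $\theta\in[d_{k+1},d_k]$ is positive and satisfies
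$$q_i\le q_k+\theta(i-k),\qquad0\le i\le n.\tag{10}$$
Hence $R_j-\theta p_j\le R_{\hat\jmath}-\theta k$. This says that $\hat\jmath$ minimizes (2) with $\lambda=\theta\,RSS(0)$.

For $2\le k\le n-2$ take $\theta=u(k/2)/2$. By Lemma 1 this gives (4). By (7), inequality (10) is then strict for $i\ne k$, so every minimizer has size $k$ and hence the same $RSS$.

Multiplying (6) by $RSS(0)/2$ gives the last two inequalities in (5). Finally, Step 1 gives $A(k/2)>B(k/2)$, which implies $F>1$ and so $h(F)>1$.

(ii) By Lemma 3(i) we can choose $\rho\in(2q_1,q_2)$. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis and take $\mathbf Y=\mathbf e_1$. Let the regressors be
$$\mathbf x_1=\big(\sqrt\rho\,\mathbf e_1+\sqrt{1-\rho}\,\mathbf e_3\big)\cos\varphi+\mathbf e_2\sin\varphi,\qquad\mathbf x_2=\mathbf e_2,$$
where $\cos^2\varphi=q_1/\rho$. Then $R_{\{1\}}=q_1$, $R_{\{2\}}=0$ and $R_{\{1,2\}}=\rho<q_2$. So $\hat\jmath=\{1\}$, with $p$-value $\alpha$.

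If $\{1\}$ minimized (2), comparison with $0$ and with $\{1,2\}$ would give $\rho-q_1\le\lambda\le q_1$. This contradicts $\rho>2q_1$.

(iii) As $y\to0$, $P(Z_{a,b}>1-y)$ is asymptotic to a constant times $y^b$. Hence
$$\log(1-q_k)=\frac{2\log\alpha}{n-k}+O(1)\qquad(\alpha\to0).$$
Since $k\mapsto1/(n-k)$ is strictly convex, $(1-q_1)(1-q_3)<(1-q_2)^2$ for small $\alpha$. For small $\alpha$ we also have $d_1>d_2>d_3>0$.

Put $\rho_0=0$ and $\rho_2=q_2$. Choose $\rho_1<q_1$ and $\rho_3<q_3$ so close to $q_1$ and $q_3$ that these strict inequalities hold with $\rho_i$ in place of $q_i$. Take regressors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and
$$\mathbf Y=\sum_{i=1}^3\sqrt{\rho_i-\rho_{i-1}}\;\mathbf e_i+\sqrt{1-\rho_3}\;\mathbf e_4.$$
The unique best model of size $i$ is $\{1,\dots,i\}$, with $R=\rho_i$. So $\hat\jmath=\{1,2\}$, with $p-$value $\alpha$. For every $C$, its value of $n\log RSS(j)+Cp_j$ exceeds the average of the values at $\{1\}$ and $\{1,2,3\}$. $\blacksquare$

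### 4.3 Proofs of the corollaries

*Corollary 1.* The empty model minimizes (2) for large $\lambda$. A nonempty model chosen by mPVC has $p$-value at most $n^{-1/2}$, so for $n\ge20$ Lemma 3(iv) and Theorem 2(i) apply. For $n\le19$, apply Theorem 2(ii) with $\alpha\in(\alpha_n,n^{-1/2})$. $\blacksquare$

*Corollary 2.* If $\alpha\le\alpha_*$, Theorem 1 applies for every $n$, and concavity passes to the limit $c_k=\lim nq_k$. For $k=1$ it gives $c_i\le c_k+C(i-k)$ for all $i$, with $C=c_1$.

For $k\ge2$, multiply (10) by $n$, with $\theta=u(k/2)/2$. By (6), $n\theta$ lies between two sequences converging to $h(c_k/k)$ and $h(c_k/(k-1))$. Any limit point $C$ of $n\theta$ again satisfies $c_i\le c_k+C(i-k)$ for all $i$.

Now let $\alpha$ be the minimal $p$-value. Then $D_j\le c_{p_j}$ for all $j$ and $D_{\hat\jmath}=c_k$, so $\hat\jmath$ maximizes $D_j-Cp_j$.

If $\alpha>\alpha_*$, then $c_2>2c_1$ and concavity fails. Two models of dimensions $1$ and $2$, with statistics $c_1$ and $D\in(2c_1,c_2)$, then give a counterexample as in Theorem 2(ii). $\blacksquare$

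## 5 Numerical illustration

The table shows increments $c_k-c_{k-1}$ of standard chi-square critical values.

| Level | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $0.05$ | 3.841 | 2.150 | 1.823 | 1.673 | 1.583 |
| $0.25$ | 1.323 | 1.449 | 1.336 | 1.277 | 1.240 |
| $0.50$ | 0.455 | 0.931 | 0.980 | 0.991 | 0.995 |

At level $0.05$ the increments decrease. For example, a winner with three parameters and $p$-value $0.05$ maximizes $D_j-1.75\,p_j$, whatever the other candidates are. At level $0.25$, just above $\alpha_*$, the first comparison fails. At level $0.5$ the increments increase, in agreement with Berg and Pedersen (2008).

For an explicit failure, take models of dimensions $1$ and $2$ with statistics $1.0$ and $2.2$. Their $p$-values are $0.317$ and $0.333$, so the first wins. A penalty selecting it would need both $C\le1.0$ and $C\ge1.2$.

## 6 Appendix

**Proof of Lemma 1.** We use the usual Dirichlet coupling of beta distributions (Ferguson, 1973). Up to scale, $\partial_aQ$ is the density of a quantile of the Dirichlet process, which was considered by Hjort and Petrone (2007).

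Put $b=N-a$ and let $0<\epsilon<b/2$. If $(\xi,\eta-\xi,1-\eta)$ has the Dirichlet distribution with parameters $(a,\epsilon,b-\epsilon)$, then $\xi\sim Z_{a,b}$ and $\eta\sim Z_{a+\epsilon,b-\epsilon}$. Hence $Q(a+\epsilon,x)-Q(a,x)=P(\xi\le x<\eta)$, which equals
$$\frac{\Gamma(N)}{\Gamma(a)\Gamma(\epsilon)\Gamma(b-\epsilon)}\int_0^x\!\!\int_x^1\xi^{a-1}(\eta-\xi)^{\epsilon-1}(1-\eta)^{b-\epsilon-1}\,d\eta\,d\xi.$$
The integrand is bounded by the integrable function $\xi^{a-1}(\eta-\xi)^{-1}(1-\eta)^{b/2-1}$. Divide by $\epsilon$ and let $\epsilon\to0$, using $\epsilon\Gamma(\epsilon)\to1$. The substitution $\xi=x-r$, $\eta=x+s$ turns the limit into $f_a(x)U(a,x;b,1-x)$.

The formula for $u$ follows by implicit differentiation, since $\partial_xQ=-f_a$. $\blacksquare$

**Proof of Lemma 2.** Rescaling (3) gives
$$U(a,x;b,y)=\int_0^1\!\!\int_0^1\frac{(1-v)^{a-1}(1-w)^{b-1}}{v/y+w/x}\,dv\,dw.$$
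Differentiation under the integral shows that $U$ is continuously differentiable, with $U_x>0$ and $U_y>0$. Thus $\Phi_A,\Phi_B>0$.

For $r>0$ put
$$S(r;b,y)=\int_0^y\frac{(1-s/y)^{b-1}}{r+s}\,ds=\int_0^\infty\frac{y\,e^{-bz}}{r+y(1-e^{-z})}\,dz.$$
With $b'=b-\frac12$, the substitutions $z=v/b$ and $z=v/b'$ give, respectively,
$$S(r;b,Bb)=\int_0^\infty\frac{Be^{-v}\,dv}{r+Bb(1-e^{-v/b})},$$
$$S(r;b,Bb')=\int_0^\infty\frac{Be^{-v}\,dv}{re^{v/(2b')}+2Bb'\sinh\big(v/(2b')\big)}.$$
The first denominator increases with $b$ and the second decreases. Both tend to $r+Bv$. So as $b\to\infty$, the first integral decreases and the second increases to $\int_0^\infty e^{-s/B}(r+s)^{-1}ds$.

Now
$$U=\int_0^x(1-r/x)^{a-1}S(r;b,y)\,dr=\int_0^y(1-s/y)^{b-1}S(s;a,x)\,ds.$$
The first form gives $\Phi_b\ge0$ and the second gives $\Phi_a\le0$. Applying each monotone limit in both variables gives (6), because
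$$\int_0^\infty\!\!\int_0^\infty\frac{e^{-r/A-s/B}}{r+s}\,ds\,dr=\int_0^\infty\frac{dz}{(z+1/A)(z+1/B)}=H(A,B).\qquad\blacksquare$$

**Proof of Lemma 3.** For $n=3$ we have $q_1=(1-\alpha)^2$ and $q_2=1-\alpha^2$. So $2q_1-q_2=(1-\alpha)(1-3\alpha)$, which settles this case.

Let $n\ge4$. Put $t=\log(1/\alpha)$ and
$$T_n(\alpha)=P\big(Z_{1/2,\,m+1/2}>q_2/2\big),\qquad\text{where }q_2=1-e^{-t/m}.$$
The sign of $2q_1-q_2$ is that of $T_n(\alpha)-\alpha$.

(i) Consider the first two coordinates of a uniform point on the unit sphere in $\mathbf R^n$. Polar coordinates show that $Z_{1/2,m+1/2}$ has the law of $Z_{1,m}\cos^2\varphi$, where $\varphi$ is an independent uniform angle. Put $W=1/(2\cos^2\varphi)-1\ge-1/2$ and $\rho=e^{t/m}-1$. Since $P(Z_{1,m}>y)=(1-y)_+^m$ for $y\ge0$,
$$T_n(\alpha)/\alpha=E(1-\rho W)_+^m.$$
The right side is convex in $\rho\ge0$ and equals $1$ at $\rho=0$. It tends to infinity because $P(W<0)>0$. It is below $1$ for small $\rho>0$, because $1-T_n(\alpha)$ is then of order $\sqrt{q_2}$, while $1-\alpha=O(q_2)$. It therefore crosses $1$ exactly once on $(0,\infty)$, from below.

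In the chi-square case $c_2=2t$, and the same argument applies to $e^tP(\chi_1^2>t)=Ee^{-tW}$.

For the other parts we compare $T_n$ with a normal tail, in the spirit of Wallace (1959). Let
$$\nu=2m+\tfrac12,\qquad\xi=\frac t{2m},\qquad z=-\nu\log(1-q_2/2)=\nu(\xi-\log\cosh\xi).$$
The density of $L=-\log(1-Z_{1/2,m+1/2})$ is proportional to
$$\ell^{-1/2}e^{-\nu\ell/2}\,\omega(\ell),\qquad\omega(\ell)=\Big(\frac{\sinh(\ell/2)}{\ell/2}\Big)^{-1/2}.$$
So the law of $L$ is that of $L_0=\chi_1^2/\nu$ reweighted by $\omega$. The function $\omega$ is decreasing, and $\sinh(v)/v\le e^{v^2/6}$ gives $1-\ell^2/48\le\omega(\ell)\le1$. Since $T_n(\alpha)=P(L>z/\nu)$ and $EL_0^2=3/\nu^2$, we obtain
$$P(\chi_1^2>z)-\frac1{16\nu^2}\le T_n(\alpha)\le P(\chi_1^2>z).\tag{11}$$

(ii) Take $t=t_*\in(1.5,1.6)$. From $\log\cosh\xi\ge\xi^2/2-\xi^4/12$ and $m\ge1$,
$$\nu\log\cosh\xi\ge\frac{t^2}{4m}\Big(1+\frac1{4m}\Big)\Big(1-\frac{t^2}{24m^2}\Big)\ge\frac{t^2}{4m}.$$
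Thus $t-z\ge t(t-1)/(4m)>0.18/m$. The $\chi_1^2$ density exceeds $0.14$ on $(0,1.6]$, so (11) gives
$$T_n(\alpha_*)-\alpha_*\ge\frac{0.025}m-\frac1{64m^2}>0.$$
Hence $\alpha_n>\alpha_*$. For fixed $\alpha>\alpha_*$, (11) gives $T_n(\alpha)\to P(\chi_1^2>t)<\alpha$. So $\alpha_n<\alpha$ for large $n$.

(iii) By (11), $z>c_1(\alpha)$ implies $\alpha_n<\alpha$. Since $\log\cosh\xi\le\xi^2/2$,
$$z\ge t\Big(1-\frac{t-1}{4m}-\frac t{16m^2}\Big),$$
and this bound increases with $m$ when $t>1$.

- For $n\ge8$ and $\alpha=0.25$, it gives $z>1.328$, while $c_1<1.324$.
- For $n\ge6$ and $\alpha=0.27$, it gives $z>1.231$, while $c_1<1.217$.
- For $n=4$ and $\alpha=0.3$, we have $z=-2.5\log0.65>1.076$, while $c_1<1.075$.
- For $n=5$, direct integration gives $T_5=1-\frac32s+\frac12s^3$ with $s^2=q_2/2$. So $T_5(0.27)<0.2693$.

(iv) For $n\le16$ use (iii). For $n\ge22$ use (ii) and $22^{-1/2}<0.214<\alpha_*$. The remaining cases follow from (11) at $\alpha=n^{-1/2}$ and the values below. Note that $1/(16\nu^2)<0.0002$ for $n\ge20$.

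| $n$ | 17 | 18 | 19 | 20 | 21 |
|---|---|---|---|---|---|
| $n^{-1/2}$ | 0.2425 | 0.2357 | 0.2294 | 0.2236 | 0.2182 |
| $z$ | 1.3948 | 1.4231 | 1.4500 | 1.4755 | 1.4998 |
| $P(\chi_1^2>z)$ | 0.2376 | 0.2329 | 0.2285 | 0.2245 | 0.2207 |

$\blacksquare$

**Proof of Lemma 4.** Write $x=x(m)$, $y=1-x$ and $w=-\log(1-\alpha)$. Since $P(Z_{m,1}\le x)=x^m$, we have $x=e^{-w/m}$.

If $n=4$, then $y=\alpha$, and Lemma 1 gives $u(1)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The ratio $u(1)/\alpha$ decreases in $\alpha$ and exceeds $2.03$ at $\alpha=0.3$. Lemma 3(iii) completes this case.

Let $n\ge5$. Integrate over $s$ in (3) and substitute $r=x(1-e^{-v/m})$. This gives
$$u(m)=\frac xm\int_0^\infty e^{-v}\log\Big(1+\frac{e^{w/m}-1}{1-e^{-v/m}}\Big)\,dv.$$
Since $\sinh(z)/z$ is increasing, the argument of the logarithm equals
$$e^{w/(2m)}\,\frac{\sinh\big((v+w)/(2m)\big)}{\sinh\big(v/(2m)\big)}\ \ge\ e^{w/(2m)}\Big(1+\frac wv\Big).$$
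Put $\eta=1/(2m)=1/(n-2)$ and
$$J(w)=\frac1w\int_0^\infty e^{-v}\log\Big(1+\frac wv\Big)\,dv=\frac{e^wE_1(w)+\log w+\gamma}w,$$
where $E_1$ is the exponential integral and $\gamma$ is Euler's constant. Using $z/(e^z-1)\ge1-z/2$, we obtain
$$\frac{u(m)}y\ge\big(J(w)+\eta\big)\frac{w/m}{e^{w/m}-1}\ge\big(J(w)+\eta\big)(1-w\eta).$$
The integral form shows that $J$ is decreasing. Its values at $w=-\log0.75$ and $w=-\log0.73$ are $2.018\ldots$ and $1.949\ldots$. We now apply Lemma 3(iii).

- For $n\ge8$ we have $\eta\le1/6$, and the bound is at least $(2+\eta)(1-0.288\,\eta)>2$.
- For $n=5,6,7$ it is at least $(1.94+\eta)(1-0.315\,\eta)$, which exceeds $2$ at $\eta=1/3,\,1/4,\,1/5$. $\blacksquare$
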